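# A Short Proof of Identifiability for Mixture Regression with Unspecified Error Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of linear regressions with distinct slopes is identifiable even when its error densities are unspecified (Ma, Wang, Xu and Yao, 2018). We prove this theorem at full strength by a short induction on distribution functions, with no integral transform and no appeal to an earlier result. The same paper states a limit theorem for a kernel EM estimator, which we do not reprove. We show that its uniqueness assumption can never hold, and that its conclusion fails in a model satisfying the remaining assumptions. As a partial replacement, we obtain the stated rates for a different estimator.

*Keywords:* EM algorithm; Finite differences; Identifiability; Mixture of regressions.

## 1. Introduction

A mixture of regressions describes a population of unobserved groups, each with its own linear relation between response and predictors. Let $X=(1,X_s^T)^T$ with $X_s\in\mathbb R^p$, and let the label $Z$ satisfy $\mathrm{pr}(Z=j\mid X)=\pi_j$ for $j=1,\dots,m$. Given $Z=j$,
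$$Y=X^T\beta_j+\epsilon_j,\qquad \beta_j=(\beta_{0j},b_j^T)^T,$$
where $\epsilon_j$ is independent of $X$ and has a density $g_j$ with mean zero. The density of $Y$ given $X_s=x$ is then
$$f(y\mid x)=\sum_{j=1}^m\pi_j\,g_j(y-\beta_{0j}-x^Tb_j).\tag{1}$$
An important submodel is
$$g_j(t)=\tau_j\,g(\tau_jt),\qquad \tau_j>0,\tag{2}$$
where $g$ has mean zero and variance one. In this submodel, $\theta$ collects the $\pi_j$, $\beta_j$ and $\tau_j$.

Without covariates, Bordes et al. (2006) and Hunter et al. (2007) studied identifiability for two or three shifts of a symmetric density. Hunter and Young (2012) allowed covariates and any $m$, with a common error density. Ma et al. (2018), henceforth MWXY, covered both (1) and (2) in their Theorem 1 and Remark 1. We also recall an unpublished manuscript of Wang, Yao and Hunter on this problem. Kitamura and Laage (2018) treated nonlinear regression functions through Fourier and Laplace transforms, under further conditions.

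The shortest existing route that we know has three steps. It passes to characteristic functions in $y$, separates the components by analytic continuation in $x$ or by linear independence of exponentials, and returns by Fourier uniqueness. Arguments of this type appear in Beran and Millar (1994) and, as we recall, in Hunter and Young (2012). We have not seen the supplement containing the proofs of MWXY.

Our proof replaces all three steps by a subtraction. Moving $(x,y)$ parallel to one regression plane leaves that component unchanged, so taking a difference removes it. Such differencing is classical. It underlies the Darmois–Skitovich theorem (see Forré, 2026, for a recent account) and uniqueness results for sums of ridge functions (Buhmann and Pinkus, 1999). There it determines functions only up to polynomials. Here the functions vanish at $-\infty$, and the induction closes immediately.

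We take identifiability as the main theorem of MWXY. Their other principal result, Theorem 2, concerns asymptotic normality, and we explain why it must be changed before it can have a meaningful proof.

Section 2 states the results and Section 3 gives a brief discussion. The proofs are collected in the Supplement. Section S.1 alone is the complete proof of the main theorem.

## 2. Mixtures of regressions with arbitrary error densities

### 2.1. Identifiability results

**Theorem 1 (Identifiability).** *Suppose that every $\pi_j$ is positive, that $b_1,\dots,b_m$ are distinct, and that the support of $X_s$ contains a nonempty open set. Then the law of $(X,Y)$ determines $m$ and the triples $(\pi_j,\beta_j,g_j)$ in (1), up to their order. In submodel (2), it also determines the $\tau_j$ and $g$.*

**Remark 1.** Densities that agree almost everywhere are regarded as equal. The competing representation may have any number of components with positive weights and distinct slopes. Alternatively, it may have at most $m$ components, with no such restrictions.

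**Remark 2.** For $p=1$, the same proof gives identifiability among $m$-component models whenever the support contains $2m$ equally spaced points. Use their spacing as $v$ throughout Lemma 1 below. There are at most $2m-1$ subtractions, and each costs one point.

### 2.2. Estimation algorithm

Let $(X_i,Y_i)$, $i=1,\dots,n$, be a random sample from (2). Put $r_{ij}=\tau_j(Y_i-X_i^T\beta_j)$ and $K_h(t)=K(t/h)/h$. MWXY start from an initial pair $(\theta,g)$ and repeat the following steps.

**Algorithm 1.**

*E step.* Set $p_{ij}=\pi_j\tau_jg(r_{ij})\big/\sum_k\pi_k\tau_kg(r_{ik})$.

*M step.*

1. Set $\pi_j=n^{-1}\sum_ip_{ij}$.
2. Choose $(\beta_j,\tau_j)$ to maximize $\sum_ip_{ij}\log\{\tau_jg(r_{ij})\}$.
3. With the new residuals, set $g(t)=n^{-1}\sum_{i,j}p_{ij}K_h(r_{ij}-t)$.

Their two other algorithms fix $\tau_j=1$, and one of them uses least squares in step 2.

### 2.3. Asymptotic properties

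Let $(\theta_0,g_0)$ be the true value. The assumptions of MWXY are as follows.

- **A1–A3.** The weights lie in $(0,1)$, the precisions are positive and finite, and $\theta_0$ is an interior point.
- **A4.** The density $g_0$ has compact support, on which it is bounded away from zero and has a bounded continuous second derivative.
- **A5.** The kernel is symmetric and compactly supported, with a bounded second derivative.
- **A6.** $nh^2\to\infty$ and $nh^4\to0$.
- **A7.** The algorithm has a unique limit $(\hat\theta,\hat g)$ in a neighborhood of $(\theta_0,g_0)$.

Smoothness in A4 must refer to the support, because such a density jumps at the boundary. Theorem 2 of MWXY asserts that $\sqrt n(\hat\theta-\theta_0)$ has a centered normal limit and that $\hat g(t)-g_0(t)=O_p\{h^2+(nh)^{-1/2}\}$.

**Proposition 1.** *Let $S_z$ replace each $\beta_{0j}$ by $\beta_{0j}+z/\tau_j$ and replace $g$ by $g(\cdot+z)$. For every sample and every real $z$, $S_z$ maps runs of Algorithm 1 to runs of Algorithm 1. Hence no limit is isolated, and A7 never holds.*

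Read literally, Theorem 2 of MWXY is therefore vacuous. One might hope to repair it by selecting a suitable limit, for example one in which $\hat g$ has mean zero. The next result rules this out.

Let $a=\sqrt3$, and let $e$ be uniform on $[-a,a]$. Let $X_s$ equal $0$ with probability $\delta$ and otherwise be uniform on $[2,2+1/\delta]$. With $e$, $X_s$ and $Z$ independent, put
$$Y=\begin{cases}-a-X_s+e,&Z=1,\\ \phantom{-}a+X_s+e,&Z=2,\end{cases}\qquad \pi_1=\tfrac23,\quad\pi_2=\tfrac13.\tag{3}$$
This model satisfies A1–A4 and the conditions of Theorem 1.

**Proposition 2.** *Assume A5 and A6, with $K$ a density that is positive exactly on $(-1,1)$. Fix a sufficiently small $\delta>0$ in (3), and let $\varepsilon_n=o(h)$. With probability tending to one, Algorithm 1 has no limit with $|\hat\theta-\theta_0|\le\varepsilon_n$. This holds for all starting values and for every rule used in step 2.*

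Since $n^{-1/2}=o(h)$, no choice of limits is root-$n$ consistent in (3). Since step 2 is arbitrary, the same applies to the estimators in Theorems 3 and 4 of MWXY. The stated rates can, however, be attained by other means.

**Proposition 3.** *In submodel (2), assume the conditions of Theorem 1, A5 and A6. Suppose that $m$ and an open ball $U$ in the support of $X_s$ are known. Let $g_0$ have compact support and a bounded second derivative outside a finite set $J$.*

*(i) There is an estimator $\tilde\theta$ for which $\sqrt n(\tilde\theta-\theta_0)$ has a centered normal limit, up to labeling.*

*(ii) If $X_s$ also has a bounded density on $U$, there is an estimator $\tilde g$ with $\tilde g(t)-g_0(t)=O_p\{h^2+(nh)^{-1/2}\}$ for every $t\notin J$.*

Part (i) is a moment method in the manner of Bordes et al. (2013) and Gao and Pesaran (2023). Part (ii) extends the device of Bordes et al. (2013) of subtracting the other component from a kernel estimate.

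## 3. Discussion

Identifiability in (1) rests on two facts: each component is invariant along its own regression plane, and a periodic function that vanishes at $-\infty$ is zero. The moment conditions serve only to fix intercepts and scales.

The two obstacles for the kernel EM estimator are separate. The algorithm does not fix the location of $g$. In addition, smoothing a jump of $g_0$ can move mass of order $h$ between components, which A6 makes larger than $n^{-1/2}$. Proposition 3 avoids both by changing the estimator. We have not determined whether a normalized, boundary-corrected form of Algorithm 1 is asymptotically normal.

## Supplement

### S.1. Proof of Theorem 1

**Lemma 1.** *Let $b_1,\dots,b_N\in\mathbb R^p$ be distinct, let $U\subset\mathbb R^p$ be nonempty and open, and let $H_1,\dots,H_N:\mathbb R\to\mathbb R$ tend to zero at $-\infty$. If*
$$\sum_{k=1}^NH_k(y-x^Tb_k)=0\qquad(x\in U,\ y\in\mathbb R),\tag{4}$$
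*then every $H_k$ is zero.*

*Proof.* The case $N=1$ is clear. For $N>1$, choose $v$ with $d_k=v^T(b_N-b_k)\ne0$ for all $k<N$, and short enough that $U'=U\cap(U-v)$ is nonempty. Subtract (4) at $(x,y)$ from (4) at $(x+v,\ y+v^Tb_N)$. The last term cancels, leaving
$$\sum_{k<N}\{H_k(y-x^Tb_k+d_k)-H_k(y-x^Tb_k)\}=0\qquad(x\in U',\ y\in\mathbb R).$$
By induction, $H_k(\cdot+d_k)-H_k=0$ for $k<N$. Hence $H_k(t)=\lim_{l\to\infty}H_k(t-l|d_k|)=0$ for $k<N$, and then (4) gives $H_N=0$. ∎

*Proof of Theorem 1.* Put $G_j(t)=\pi_j\,\mathrm{pr}(\beta_{0j}+\epsilon_j\le t)$, and mark a competing representation by primes. Computing $\mathrm{pr}(Y\le y\mid X_s=x)$ in both gives
$$\sum_jG_j(y-x^Tb_j)=\sum_kG'_k(y-x^Tb'_k).$$
For each $y$, this holds for almost every value $x$ of $X_s$. Both sides are continuous, so it holds throughout the support. Collecting terms with equal slopes and applying Lemma 1, we obtain
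$$\sum_{j:\,b_j=b}G_j=\sum_{k:\,b'_k=b}G'_k\qquad\text{for every }b\in\mathbb R^p.$$
Thus the same $m$ slopes carry positive weight in both representations. In either case of Remark 1, it follows that $m'=m$ and, after relabeling, that $b'_j=b_j$ and $G'_j=G_j$.

Now $G_j(\infty)=\pi_j$, the distribution function $G_j/\pi_j$ has mean $\beta_{0j}$, and centering it gives $g_j$. In (2), its variance $\tau_j^{-2}$ gives $\tau_j$, and then $g$. ∎

### S.2. Proof of Proposition 1

The map $S_z$ replaces $r_{ij}$ by $r_{ij}-z$, so it preserves every $g(r_{ij})$. The E step and step 1 are therefore unchanged. The bijection $(\beta_{0j},b_j,\tau_j)\mapsto(\beta_{0j}+z/\tau_j,b_j,\tau_j)$ carries the objective of step 2 for $g$ to the objective for $g(\cdot+z)$, so it carries maximizers to maximizers. Step 3 then returns the original update evaluated at $t+z$.

Consequently, if $(\hat\theta,\hat g)$ is a limit, so is $S_z(\hat\theta,\hat g)$. These limits are distinct and tend to $(\hat\theta,\hat g)$ as $z\to0$. The densities converge uniformly, because $\hat g$ is Lipschitz. ∎

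### S.3. Proof of Proposition 2

Here and in S.4 we use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality: the empirical distribution function of $n$ independent draws from $F$ satisfies $\mathrm{pr}(\sup|F_n-F|>\varepsilon)\le2e^{-2n\varepsilon^2}$ (Massart, 1990).

Take $\delta<1/48$. Enlarge $\varepsilon_n$ so that $\sqrt n\,\varepsilon_n\to\infty$ while $\varepsilon_n=o(h)$, and suppose that a limit with $|\hat\theta-\theta_0|\le\varepsilon_n$ exists. The updated densities share a Lipschitz constant and satisfy $\max_jg(r_{ij})\ge K_h(0)/(2n)$. Hence the equations of the E step and of steps 1 and 3 pass to the limit. We use only these equations.

Let $r_i$ be the fitted residual of observation $i$ from its own component, and $r_i^*$ its residual from the other component. Let $w_i$ be the weight it gives to the other component. Then
$$\hat g(t)=\frac1n\sum_k\{(1-w_k)K_h(r_k-t)+w_kK_h(r_k^*-t)\},\qquad w_i\,\hat g(r_i)=\lambda_i(1-w_i)\,\hat g(r_i^*),\tag{5}$$
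where $\lambda_i=\frac12+o(1)$ if $Z_i=1$ and $\lambda_i=2+o(1)$ if $Z_i=2$.

*Step 1: kernel sums.* Call $i$ *near* if $X_{si}=0$ and *far* otherwise. The data are bounded, so $r_i=e_i+O(\varepsilon_n)$ and $r_i^*=e_i^*+O(\varepsilon_n)$, where
$$e_i^*=e_i+(-1)^{Z_i}(2a+2X_{si}).$$
We have $a\le|e_i^*|\le3a$ for near points and $|e_i^*|\ge a+4>3a$ for far points. The density of $e_i^*$ is at most $\delta/2$.

Split the sample into four groups by label and by nearness. By DKW, with probability tending to one, each function $t\mapsto n^{-1}\#\{i\text{ in the group}:e_i\le t\}$ is uniformly within $\varepsilon_n$ of its mean, and likewise for $e_i^*$. We work on this event, with $n$ large.

The densities are bounded, so the counts for $r_i$ and $r_i^*$ are within $O(\varepsilon_n)$ of the same means. Since $K_h$ has total variation $O(1/h)$, integration by parts gives, uniformly in $t$,
$$\begin{gathered}\frac1n\sum_kK_h(r_k-t)=g_h(t)+o(1),\qquad \frac1n\sum_{k\text{ far}}K_h(r_k-t)=(1-\delta)g_h(t)+o(1),\\ \frac1n\sum_kK_h(r_k^*-t)\le\delta,\end{gathered}\tag{6}$$
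where $g_h=K_h*g_0$. Put $c=1/(2a)$. Then $g_h(r_i)\ge c/2-o(1)$, so the sum over far points in (6) is at least $1/8$ at each $t=r_i$.

*Step 2: far points have $w_i=0$.* If some $w_i=1$, then $\hat g(r_i)=0$ by (5), so $w_k=1$ whenever $|r_k-r_i|<h$. The gaps between consecutive $r_k$ are $O(\varepsilon_n)=o(h)$. Thus every $w_k=1$ and $\hat\pi_1=1/3+o(1)$, which is impossible.

Let $\omega<1$ be the largest $w_i$ among far points, attained at $i$. The only residuals within $h$ of $r_i^*$ are the $r_k^*$ of far points. Hence $\hat g(r_i^*)\le\omega\delta$, while $\hat g(r_i)\ge(1-\omega)/8$. Now (5) gives $\omega(1-\omega)\le24\delta\,\omega(1-\omega)$, so $\omega=0$. It follows from (5) and (6) that, for all $i$,
$$\sup|\hat g-g_h|\le2\delta,\qquad \hat g(r_i)\ge\tfrac18,\qquad w_i\le24\,\hat g(r_i^*).\tag{7}$$

*Step 3: the exchange of mass.* Put $W_j=n^{-1}\sum_{Z_i=j}w_i$, and let $W_j^0$ be the part contributed by near points with $|Y_i|\le2h$. For such a point, write $|Y_i|=hu$ and $\bar K=\bar K(u)=\int_u^\infty K$. Then $g_h(e_i)=c(1-\bar K)$ and $g_h(e_i^*)=c\bar K$. By (5) and (7),
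$$w_i=\frac{\bar K}{2-\bar K}+O(\delta)\quad(Z_i=1),\qquad w_i=\frac{2\bar K}{1+\bar K}+O(\delta)\quad(Z_i=2).$$
Here and below, the constants in $O(\delta)$ do not depend on $\delta$ once $n$ is large.

For near points with label $j$, the variable $|Y|$ has subdensity $\delta\pi_jc$ on $[0,2a]$. Summing, with an empirical error $O(\varepsilon_n)=o(h)$ as in Step 1, gives
$$W_j^0=\tfrac23c\delta h\{q_j+O(\delta)\},\qquad q_1=\int_0^1\frac{\bar K\,du}{2-\bar K},\quad q_2=\int_0^1\frac{\bar K\,du}{1+\bar K}.$$
Since $0<\bar K<1/2$ on $(0,1)$, we have $q_2>q_1$.

Each remaining near point with $Z_i=1$ has $r_i^*<-a-2h+o(h)$. Only the $r_k^*$ with $Z_k=1$ can lie within $h$ of it. By (7) and (6),
$$W_1-W_1^0\le\frac{24}{n^2}\sum_{Z_k=1}w_k\sum_iK_h(r_k^*-r_i^*)\le24\delta\,W_1.$$
With $n_1=\#\{i:Z_i=1\}$, step 1 of the algorithm now yields
$$\hat\pi_1-\frac{n_1}n=W_2-W_1\ge W_2^0-\frac{W_1^0}{1-24\delta}=\tfrac23c\delta h\{q_2-q_1+O(\delta)\}.$$
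For small fixed $\delta$, the right side exceeds a positive multiple of $h$. The left side is $O(\varepsilon_n)=o(h)$, a contradiction. ∎

### S.4. Proof of Proposition 3

The estimators below are defined with probability tending to one, and may be set arbitrarily otherwise.

*Part (i).* Put $\eta_j=\beta_{0j}+\epsilon_j$. The function
$$Q_k(x)=E(Y^k\mid X_s=x)=\sum_j\pi_jE(x^Tb_j+\eta_j)^k$$
is a polynomial of degree at most $k$. For $k\le2m$, estimate its coefficients by least squares from the observations with $X_s\in U$. These observations are bounded. The population Gram matrices are nonsingular, because no nonzero polynomial vanishes on $U$. The estimates are therefore jointly asymptotically normal at rate $\sqrt n$.

The part of $Q_{l+r}$ of degree $l$, divided by $\binom{l+r}{r}$, is
$$P_{l,r}(x)=\sum_j\pi_jE(\eta_j^r)(x^Tb_j)^l.$$
Fix $v$ such that the $c_j=v^Tb_j$ are distinct, as holds for almost every $v$, and label the components by increasing $c_j$. Put $\mu_l=P_{l,0}(v)=\sum_j\pi_jc_j^l$. The coefficients of $\prod_j(z-c_j)=z^m+\sum_{l<m}u_lz^l$ solve
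$$\sum_{l<m}\mu_{k+l}\,u_l=-\mu_{k+m}\qquad(0\le k<m),$$
whose matrix is positive definite. Being simple roots, the $c_j$ are locally smooth functions of the $\mu_l$. The Vandermonde systems
$$P_{l,r}(v)=\sum_j\pi_jE(\eta_j^r)c_j^l\quad(r=0,1,2),\qquad\nabla P_{l+1,0}(v)=(l+1)\sum_j\pi_jb_jc_j^l,$$
with $0\le l<m$, then give $\pi_j$, $\beta_{0j}$, $\beta_{0j}^2+\tau_j^{-2}$ and $b_j$. Thus $\theta$ is an explicit, locally smooth function of the coefficients. Substitute their estimates and apply the delta method.

*Part (ii): construction.* Compute $\tilde\theta$ from the first half of the sample. Let $U$ have center $x_0$ and radius $\rho$, and put
$$\kappa=\frac{\rho}{1+\max_j|\tilde b_j|},\qquad\gamma=\frac\kappa4\min_{j\ne l}|\tilde b_j-\tilde b_l|^2,\qquad L_j(x)=(x-x_0)^T\tilde b_j+\frac\kappa2|\tilde b_j|^2.$$
At the point $x_0-\kappa\tilde b_l\in U$ we have $L_j-L_l=\kappa|\tilde b_j-\tilde b_l|^2/2$. Hence, with probability tending to one, $\gamma$ is bounded away from zero and
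$$U_l=\{x\in U:L_j(x)-L_l(x)\ge\gamma\text{ for all }j\ne l\}$$
contains a fixed ball.

Write $\mathrm{ave}_l$ for the average over second-half observations with $X_{si}\in U_l$. Their number is of order $n$. With $D_{ijl}=L_j(X_{si})-L_l(X_{si})$, define
$$k_l(t)=\mathrm{ave}_l\,K_h\{t-Y_i+L_l(X_{si})\},\qquad(T\phi)_l(t)=\mathrm{ave}_l\sum_{j\ne l}\phi_j(t-D_{ijl}).$$
The operator $T$ moves supports to the right by at least $\gamma$. Therefore $\tilde f=\sum_{r\ge0}(-T)^rk$ is a finite sum at each point. The quantity $\alpha_j=X^T\tilde\beta_j-L_j(X_s)$ does not depend on $X$, and we set
$$\tilde g(t)=\tilde f_1(t_1)/(\tilde\pi_1\tilde\tau_1),\qquad t_1=\alpha_1+t/\tilde\tau_1.$$

*Part (ii): error.* Let $f_j(t)=\pi_j\tau_jg_0\{\tau_j(t-\alpha_j)\}$ and $f_j^h=K_h*f_j$. Given the first half and all covariates, $k_l(t)$ has mean
$$\mathrm{ave}_l\sum_jf_j^h(t-D_{ijl}+\xi_{ij}),\qquad \xi_{ij}=X_i^T(\tilde\beta_j-\beta_j).$$
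The $\xi_{ij}$ are uniformly $O_p(n^{-1/2})=o_p(h)$. Write $k=(I+T)f^h+R+\zeta$, where $R$ is the error from omitting the $\xi_{ij}$ and $\zeta$ is conditionally centered. The conditional variance of $\zeta$ is uniformly $O_p\{(nh)^{-1}\}$.

All these functions are supported in an interval whose endpoints are $O_p(1)$. The series therefore telescopes to
$$\tilde f=f^h+\sum_{r\ge0}(-T)^r(R+\zeta),$$
with $O_p(1)$ nonzero terms at $t_1$. The operator $T$ multiplies supremum norms by at most $m-1$. By Minkowski's inequality, the same holds for suprema of conditional standard deviations. So $\zeta$ contributes $O_p\{(nh)^{-1/2}\}$.

It remains to bound $R$. For a constant $C$, we have $|(f_j^h)'|\le C$ except within $Ch$ of the finite set $J_j=\alpha_j+J/\tau_j$, where $|(f_j^h)'|\le C/h$. For $j\ne l$, the $D_{ijl}$ have a bounded density given the first half. By DKW, the fraction of them in an interval of length $O(h)$ is $O_p(h+n^{-1/2})=O_p(h)$, uniformly over such intervals. Consequently, after enlarging $C$,
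$$|R_l(u)|\le O_p(n^{-1/2})\big[1+h^{-1}\mathbf 1\{\mathrm{dist}(u,J_l)\le Ch\}\big]$$
uniformly in $u$. For $t\notin J$, this gives $R_1(t_1)=O_p(n^{-1/2})$. The same interval count gives $\sup|TR|=O_p(n^{-1/2})$. Thus $R$ contributes $O_p(n^{-1/2})$.

Finally, Taylor's formula gives $f_1^h(t_1)=\pi_1\tau_1g_0(t)+O_p(h^2+n^{-1/2})$. Dividing by $\tilde\pi_1\tilde\tau_1$ proves (ii). ∎
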